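# Sharp complexity of weakly convex minimization under error bounds, for bundle methods and descent sequences

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Error bounds are the usual route to linear convergence of descent methods for weakly convex functions. We determine what this convergence costs in the worst case. Let $\rho$ be the modulus of weak convexity, let $\ell$ be the constant in the subdifferential error bound, and suppose that $\kappa=\rho\ell$ is large.

First, consider $G$-Lipschitz functions for which the bound on the distance to minimizers holds on the initial sublevel set. For small $\varepsilon$, the dimension-free oracle complexity of finding an $\varepsilon$-minimizer is $\Theta(G^2\rho^3\ell^4/\varepsilon)$, which is $\kappa^3$ times its convex value. A proximal bundle method that knows $\rho$ attains this order, null steps included, and no randomized algorithm improves on it. We also obtain matching bounds for Hölder error bounds with exponent at most one, and for Łojasiewicz exponents in $[1/2,1)$.

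Second, consider descent sequences converging to an isolated critical point in $\mathbb R^n$ at which the error bound holds. The worst-case asymptotic number of steps per correct digit has order $\kappa$ if $n=1$, $\kappa^2/\ln^2\kappa$ if $n=2$, and $\kappa^2$ if $n\ge3$. The gradient method attains all three orders. The same trichotomy gives the exact order of its worst-case complexity for $\rho$-Lipschitz gradients and stepsize $1/\rho$, when the iterates stay in a given ball.

Key words: weak convexity, error bound, bundle methods, oracle complexity, lower bounds, descent methods, Morse–Sard theorem.

AMS subject classifications: 90C26, 90C60, 65K05, 49J52

## 1 Introduction

We study the cost of solving

$$\min\ f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and $\rho$-weakly convex. The last property means that $f+\frac\rho2\|\cdot\|^2$ is convex, with $\rho>0$.

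Atenas, Sagastizábal, Silva and Solodov [1], building on [17, 2], proved local linear convergence for a large family of descent methods for (1). Their assumptions are a separation property of the critical values and the subdifferential error bound: the distance from $x$ to the critical set is at most $\ell\|w\|$, for small $w\in\partial f(x)$. For stepsizes of order $1/\rho$ and large $\kappa:=\rho\ell$, their estimates give a contraction factor no better than $1-c/\kappa^2$. For bundle methods, they count only serious steps.

This leaves two questions. What is the cost when every oracle call is counted, and can another algorithm do better? And is the square of $\kappa$ a real feature of descent methods? We answer both.

**Oracle complexity.** Let $f$ be $G$-Lipschitz, and let the error bound hold on the initial sublevel set, for the distance to the minimizers. Suppose that $\kappa$ exceeds an absolute constant and that $\varepsilon\le G^2/(400\rho)$. Theorem 4.5 shows that, when the dimension is unrestricted, the number of oracle calls needed to reach $f(x)-\min f\le\varepsilon$ has order

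$$\kappa^3\,\frac{G^2\ell}{\varepsilon}.$$

The upper bound is attained by a bundle method of the type studied in [1]. The lower bound applies to all randomized algorithms, even on functions with a single critical point. For convex functions the order is $G^2\ell/\varepsilon$, see [19, 22], so weak convexity costs the factor $\kappa^3$. The theorem also covers Hölder error bounds and Łojasiewicz inequalities.

**Rates in a fixed dimension.** Define the *proximal gap*

$$\Gamma(x):=\max_y\,\{f(x)-f(y)-\rho\|y-x\|^2\}\ \ge0 . \tag{2}$$

We call $\{x_k\}\subset\operatorname{dom}f$ a *descent sequence* with constant $b>0$ if, for all $k$,

$$\rho\|x_{k+1}-x_k\|^2+\min\{\Gamma(x_k),\Gamma(x_{k+1})\}\le b\,\big(f(x_k)-f(x_{k+1})\big). \tag{3}$$

This includes the explicit, implicit and model-based methods of [1]; see § 2. For $t\ge1$, let

$$\Phi_1(t):=t,\qquad \Phi_2(t):=\frac{t^2}{\ln^2(e+t)},\qquad \Phi_n(t):=t^2\quad(n\ge3).$$

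Suppose a descent sequence converges to an isolated critical point at which the error bound holds, with $\kappa\ge1$. Theorem 5.3 shows that its R-linear factor is at most $\exp(-c/\Phi_n(\kappa))$, where $c$ depends only on $b$. Theorem 6.4 shows that, for large $\kappa$, the gradient method attains this order in every dimension. In particular, the squared logarithm in the plane is exact.

The same arguments apply without an error bound. Consider the gradient method with stepsize $1/\rho$ on a function with $\rho$-Lipschitz gradient, with iterates in a ball of radius $R$. For large $\rho R/\eta$, it needs in the worst case $\Theta(\Phi_n(\rho R/\eta))$ iterations to make the gradient smaller than $\eta$ (Corollary 6.5).

**Earlier work.** Our upper bound on oracle calls combines the error bound with the null-step estimate of Kiwiel [11], in the form given by Díaz and Grimmer [8]. Bundle complexity was extended to weakly convex functions in [13, 14], and [14] has improved rates when a quadratic growth constant exceeds $\rho$. Linear rates in oracle calls are known for convex piecewise smooth functions with quadratic growth [28, 15]. The serious-step analysis of [1] was extended to Kurdyka–Łojasiewicz functions in [24].

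The main new part of Theorem 4.5 is the lower bound. The closest results are those of Li and Pan [12] and Liu [16]. They show that the rate of [7] for finding nearly stationary points of weakly convex functions is optimal, on a class with no error bound imposed. For smooth functions, Yue, Fang and Lin [26] obtained lower bounds under the Polyak–Łojasiewicz inequality from chain constructions in the spirit of [5]. Our function is a new nonsmooth chain, whose subgradients can be controlled at every point. We hide it by the random rotation technique of [18, 5].

Regarding rates, a quadratic dependence on the error bound constant also appears in [9]. Near a minimizer of a $C^2$ function, the dependence is asymptotically linear [20]. The slow example for steepest descent in [6] has unbounded iterates. On bounded sets of fixed dimension, algorithms that sample globally can be faster [21, 4]; our results in §§ 5–6 concern descent sequences only.

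The threshold $n=2$ is that of the Morse–Sard theorem for $C^{1,1}$ functions [3]. Lemma 5.1 can be read as a quantitative form of this borderline case, where entropy bounds of the type in [25] give no gain. The construction in § 6 is inspired by Whitney's counterexample [23] and by the Peano curve. Here, however, the function must have no critical point along the curve or near it, and the iterates must follow the curve.

Sections 2 and 3 contain preliminaries on descent sequences and error bounds. Oracle complexity is treated in § 4. The rates in a fixed dimension are proved in § 5, and shown to be sharp in § 6.

Throughout, $\|\cdot\|$ is the Euclidean norm, $B(x,r)$ is a closed ball, and $d(x,D)$ and $P_D(x)$ are the distance and the projection to a set $D$. We write $\partial f$ for the Clarke subdifferential. For weakly convex $f$, every $w\in\partial f(x)$ satisfies

$$f(y)\ge f(x)+\langle w,y-x\rangle-\tfrac\rho2\|y-x\|^2\quad\text{for all }y. \tag{4}$$

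The letters $c,C$ denote positive constants that may change from line to line. The notation $A\asymp A'$ means $cA'\le A\le CA'$.

## 2 Weakly convex functions and descent sequences

For $x\in\operatorname{dom}f$, let $\hat x$ be the unique maximizer in (2).

**Lemma 2.1** (Proximal gap). *The vector $\hat w:=2\rho(x-\hat x)$ belongs to $\partial f(\hat x)$, and*

$$\rho\|\hat x-x\|^2\le2\Gamma(x),\qquad \|\hat w\|^2\le8\rho\,\Gamma(x),\qquad 0\le f(x)-f(\hat x)\le3\Gamma(x).$$

*Moreover, $\Gamma(x)\le\|w\|^2/(2\rho)$ for every $w\in\partial f(x)$.*

*Proof.* The point $\hat x$ minimizes the $\rho$-strongly convex function $f+\rho\|\cdot-x\|^2$. This gives the inclusion and the first inequality. The next two follow, since $f(x)-f(\hat x)=\Gamma(x)+\rho\|\hat x-x\|^2$. For the last claim, (4) bounds the expression in (2) by $\|w\|\|y-x\|-\frac\rho2\|y-x\|^2$. □

**Proposition 2.2** (Methods that satisfy (3)).

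*(i) Suppose that $f(x_k)-f(x_{k+1})\ge a\rho\|x_{k+1}-x_k\|^2$ with $a>0$, and that $\|w_k\|\le a'\rho\|x_{k+1}-x_k\|$ for some $w_k\in\partial f(x_k)\cup\partial f(x_{k+1})$. Then (3) holds with $b=(1+a'^2/2)/a$.*

*(ii) Let $\varphi_k:\mathbb R^n\to\mathbb R$ be convex, with $\varphi_k\le f-f(x_k)+\frac\rho2\|\cdot-x_k\|^2$. Let $x_{k+1}$ minimize $\varphi_k+\frac1{2t_k}\|\cdot-x_k\|^2$, where $t_-\le\rho t_k\le t_+$ and $0<t_-\le1$. If $f(x_{k+1})-f(x_k)\le m\varphi_k(x_{k+1})$ with $m\in(0,1)$, then (3) holds with $b=(t_++1/t_-)/m$.*

*Proof.* Item (i) follows from the last claim of Lemma 2.1.

For (ii), strong convexity and $\varphi_k(x_k)\le0$ give $\rho\|x_{k+1}-x_k\|^2\le-t_+\varphi_k(x_{k+1})$. Comparing $x_{k+1}$ with $x_k+t_-(\hat x_k-x_k)$ in the subproblem gives

$$\varphi_k(x_{k+1})\le t_-\big(\varphi_k(\hat x_k)+\tfrac\rho2\|\hat x_k-x_k\|^2\big)\le-t_-\Gamma(x_k).$$

Combining these two inequalities with the descent test proves (3). □

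Item (i) covers the proximal point, proximal gradient and feasible descent methods under the stepsize conditions of [1]. For the gradient method with stepsize $1/\rho$ and a $\rho$-Lipschitz gradient, it gives $b=3$. Item (ii) is the model-based scheme of [1, § 5], which includes the serious steps of bundle methods.

## 3 Error bounds

Complexity estimates require a bound that holds from the starting point onwards.

**Definition 3.1** (Bounds on the initial sublevel set). *Let $S:=\arg\min f\neq\emptyset$ and $f^*:=\min f$, and fix $x_0$. We consider one of the following conditions, required for all $x$ with $f(x)\le f(x_0)$ and all $w\in\partial f(x)$:*

$$d(x,S)\le\ell\|w\|^q,\quad q\in(0,1]; \tag{5a}$$

$$(f(x)-f^*)^\theta\le\ell\|w\|,\quad\theta\in[\tfrac12,1). \tag{5b}$$

The subdifferential error bound is (5a) with $q=1$. The Polyak–Łojasiewicz inequality is (5b) with $\theta=1/2$. Given $\varepsilon>0$, we treat both conditions at once by means of the following notation.

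| Condition | $E(x)$ | $p$ | $K_\varepsilon$ |
|---|---|---|---|
| (5a) | $\rho\,d(x,S)^2$ | $q$ | $\rho\varepsilon\,(\rho\ell^2/\varepsilon)^{1/q}$ |
| (5b) | $f(x)-f^*$ | $1/(2\theta)$ | $\rho\ell^2\varepsilon^{1-2\theta}$ |

In both cases $p\in(0,1]$, and the condition is equivalent to

$$E(x)\le\varepsilon\left(\frac{K_\varepsilon\|w\|^2}{\rho\varepsilon}\right)^{p}. \tag{6}$$

For the subdifferential error bound, $K_\varepsilon=\kappa^2$.

**Lemma 3.2.** *Suppose that Definition 3.1 holds and $K_\varepsilon\ge1$. If $f(x)\le f(x_0)$ and $v:=f(x)-f^*\ge\varepsilon$, then $\Gamma(x)\ge c_p\,v/K_\varepsilon$, where $c_p:=2^{-1/p}/8$.*

*Proof.* Inequality (4) at $\hat x$, with $y$ a nearest minimizer, gives

$$f(\hat x)-f^*\le\frac{\|\hat w\|^2}{2\rho}+\rho\,d(\hat x,S)^2 .$$

Thus $f(\hat x)-f^*\le4\Gamma(x)+E(\hat x)$ under either condition. By Lemma 2.1 and (6),

$$v\le7\Gamma(x)+\varepsilon\big(8K_\varepsilon\Gamma(x)/\varepsilon\big)^p .$$

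One of the two terms is at least $v/2$. If it is the first, then $\Gamma(x)\ge v/14$. If it is the second, then $8K_\varepsilon\Gamma(x)/\varepsilon\ge(v/(2\varepsilon))^{1/p}\ge2^{-1/p}v/\varepsilon$. □

For asymptotic rates, a local condition suffices.

**Definition 3.3** (Error bound at an isolated critical point). *The error bound holds at a critical point $x^*$, with constant $\ell$, if $\|x-x^*\|\le\ell\|w\|$ whenever $w\in\partial f(x)$, $f(x)\le f(x_0)$, and $(x,w)$ is close enough to $(x^*,0)$.*

This is what the error bound of [1] states near an isolated point of the critical set.

## 4 Oracle complexity

In this section $f:\mathbb R^n\to\mathbb R$ is $\rho$-weakly convex and $G$-Lipschitz. An algorithm queries points sequentially, and may use randomness independent of $f$. Its output counts as a query. For the upper bound, the oracle returns $f(x)$ and one arbitrary subgradient. For the lower bound, it returns $f(x)$ and the whole set $\partial f(x)$.

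### 4.1 A proximal bundle method

We use the redistributed models of [10], with the known modulus $\rho$. Fix $m\in(0,1)$. At a center $x$, define the convex function

$$F:=f-f(x)+\tfrac\rho2\|\cdot-x\|^2 .$$

Start from a convex model $\varphi_1$ with $\langle w,\cdot-x\rangle\le\varphi_1\le F$, where $w\in\partial f(x)$. For $j=1,2,\dots$, compute

$$y_j:=\arg\min\ \varphi_j+\tfrac\rho2\|\cdot-x\|^2,$$

and call the oracle to obtain $f(y_j)$ and $w_j\in\partial f(y_j)$.

If $f(y_j)-f(x)\le m\varphi_j(y_j)$, the step is *serious*, and $y_j$ is the next center. Otherwise the step is *null*, and $\varphi_{j+1}\le F$ is any convex function above both

$$A_j:=\varphi_j(y_j)+\rho\langle x-y_j,\cdot-y_j\rangle\quad\text{and}\quad L_j:=F(y_j)+\langle w_j+\rho(y_j-x),\cdot-y_j\rangle .$$

The method does not use $G$, $\ell$, $\varepsilon$ or the exponent in (5). The next estimate follows [11, 8, 14]; we include its short proof.

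**Lemma 4.1** (Cost of one serious step). *If $\Gamma(x)>0$, a serious step occurs after at most $18G^2/((1-m)^2\rho\,\Gamma(x))$ oracle calls. It decreases $f$ by at least $m\Gamma(x)$.*

*Proof.* Let $-D_j$ be the optimal value of the $j$-th subproblem. Since $\varphi_j\le F$, we have $-\varphi_j(y_j)\ge D_j\ge\Gamma(x)$, which gives the stated decrease.

The identity

$$A_j(y)+\tfrac\rho2\|y-x\|^2=-D_j+\tfrac\rho2\|y-y_j\|^2 \tag{7}$$

shows that $D_{j+1}\le D_j$. Hence $D_j\le D_1\le G^2/(2\rho)$. Taking $y=x$ in (7) and using $A_j(x)\le0$ gives $\rho\|y_j-x\|\le G$.

After a null step, it follows that $L_j(y)-A_j(y)\ge(1-m)D_j-3G\|y-y_j\|$. Since $\varphi_{j+1}\ge(1-\lambda)A_j+\lambda L_j$ for $\lambda\in[0,1]$, (7) yields

$$D_{j+1}\le D_j-\lambda(1-m)D_j+\frac{9\lambda^2G^2}{2\rho}.$$

Take $\lambda=(1-m)\rho D_j/(9G^2)\le1$. Then $D_{j+1}\le D_j-\gamma D_j^2$, where $\gamma:=(1-m)^2\rho/(18G^2)$. Consequently $1/D_{j+1}\ge1/D_j+\gamma$. As $1/D_1\ge\gamma$, we obtain $j\gamma\le1/D_j\le1/\Gamma(x)$. □

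### 4.2 A chain with a single critical point

Let $2\le K\le N$ be even integers. We construct a function with $K$ consecutive stages, each requiring about $N$ oracle calls. The difficulty is to keep the weak convexity modulus bounded and the Lipschitz constant of order $\sqrt N$, without creating nearly critical points away from the minimizer.

Write $y\in\mathbb R^{KN}$ in blocks $y^1,\dots,y^K\in\mathbb R^N$. Let $y^{<i}$ be the vector obtained by setting blocks $i,\dots,K$ to zero. Define

$$\phi(r):=\begin{cases}r-r^2,&0\le r\le1/2,\\ 1/4,&r\ge1/2,\end{cases}\qquad Y:=\{y:\sqrt N\|y\|_\infty\le5/4\},$$

$$e_i(y):=\sqrt N\|y^i\|_\infty-\tfrac13-\min\{1,16\|y^{<i}\|^2\},$$

$$h(y):=32\sum_{i=1}^K\phi(\|y^i\|)+d(y,Y)+\max\{0,e_1(y),\dots,e_K(y)\}. \tag{8}$$

The function $\phi$ is the minimax concave penalty of [27]. In (8), it is flat until a block is mostly solved. Until then, the last term supplies a slope, and reveals the block one coordinate at a time.

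**Lemma 4.2.** *The function $h$ is nonnegative, $96$-weakly convex and $42\sqrt N$-Lipschitz. If $y\ne0$ and $w\in\partial h(y)$, then $\langle w,y\rangle\ge0$ and $\|w\|\ge1$.*

*Proof.* The function $\phi(r)+r^2$ is convex and nondecreasing, so the first term of (8) is $64$-weakly convex. The second is convex. Each $e_i+16\|\cdot\|^2$ is convex, so the third is $32$-weakly convex. The three Lipschitz constants are at most $32\sqrt K$, $1$ and $\sqrt N+8$.

By the sum and max rules, on every block with $y^r\neq0$ we have

$$w^r=\alpha_r\frac{y^r}{\|y^r\|}+u^r+\lambda_rs^r,\qquad \alpha_r=32\phi'(\|y^r\|)-32\|y^r\|\sum_{i>r}\lambda_i\vartheta_i .$$

Here $u\in\partial d(\cdot,Y)(y)$ and $s^r\in\sqrt N\,\partial\|\cdot\|_\infty(y^r)$. The $\lambda_i\ge0$ are the weights of the active $e_i$, so $\sum_i\lambda_i\le1$. The numbers $\vartheta_i\in[0,1]$ vanish when $\|y^{<i}\|>1/4$.

If $\|y^r\|\le1/4$, then $\alpha_r\ge32(1-3\|y^r\|)\ge8$. Otherwise $\alpha_r=32\phi'(\|y^r\|)\ge0$, and this is at least $8$ when $\|y^r\|\le3/8$. Thus every nonzero entry of the three summands of $w^r$ has the sign of the corresponding entry of $y^r$. It follows that $\langle w,y\rangle\ge0$, and that

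$$\|w^r\|^2\ge\alpha_r^2+\|u^r\|^2+\lambda_r^2\|s^r\|^2 .$$

If $y\notin Y$, then $u$ is a unit vector supported on nonzero blocks, so $\|w\|\ge1$. If $0<\|y^r\|\le3/8$ for some $r$, then $\|w\|\ge8$.

In the remaining case, let $i$ be the first nonzero block. Then $e_i(y)\ge\|y^i\|-1/3>0$. Also $e_r(y)=-1/3$ for $r<i$, and $e_r(y)\le5/4-1/3-1<0$ for $r>i$. Hence $\lambda_i=1$, and $\|w\|\ge\|s^i\|\ge\|s^i\|_1/\sqrt N=1$. □

We now embed $h$ in $\mathbb R^n$. Define $a\in\mathbb R^{KN}$, a threshold $\tau$ and a box $Z$ by

$$a^i_j:=\frac1{\sqrt N}\Big(1-\frac j{8N}\Big),\qquad\tau:=\frac1{20N^{3/2}},\qquad Z:=[-\tau,\tau]^{KN}.$$

For an $n\times KN$ matrix $U$, let

$$H_U(x):=h(a-U^\top x)+\tfrac12\|x\|^2-\tfrac12d(U^\top x,Z)^2,\qquad \varrho(x):=200\sqrt N\big(\|x\|-3\sqrt K\big),$$

$$f_U(x):=\begin{cases}\max\{H_U(x),\varrho(x)\},&\|x\|\le4\sqrt K,\\ \varrho(x),&\|x\|>4\sqrt K.\end{cases}$$

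**Proposition 4.3** (Geometry of $f_U$). *Let $U$ have orthonormal columns, and set $x^*:=Ua$. Then $f_U$ is $96$-weakly convex and $200\sqrt N$-Lipschitz, and*

$$\|w\|\ge\min\{1/5,\|x-x^*\|\}\quad\text{for all }x\text{ and all }w\in\partial f_U(x). \tag{9}$$

*The only critical point is the minimizer $x^*$, and $0\le f_U(x^*)\le\sqrt K$. If $f_U(x)\le f_U(0)$ and $w\in\partial f_U(x)$, then*

$$\max\big\{\|x-x^*\|^2,\ f_U(x)-f_U(x^*)\big\}\le25K\min\{1,25\|w\|^2\}. \tag{10}$$

*Proof.* Let $Q(x)$ be the sum of the last two terms of $H_U$. Its gradient

$$\nabla Q(x)=(I-UU^\top)x+UP_Z(U^\top x)$$

is monotone and has norm at most $\|x\|$. So $Q$ is convex and nonnegative. Note that $\|P_Z(\cdot)\|\le\tau\sqrt{KN}\le1/20$ and $\|x^*\|\le\sqrt K$.

We have $H_U(0)=h(a)\le9K$, and $H_U$ is $46\sqrt N$-Lipschitz on $B(0,4\sqrt K)$. On the boundary of this ball, $H_U\le193\sqrt{KN}<\varrho$. Hence $f_U=\varrho$ near that boundary. The claimed weak convexity and Lipschitz constants therefore hold locally everywhere, and thus globally.

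Put $y:=a-U^\top x=U^\top(x^*-x)$. Every $g\in\partial H_U(x)$ has the form $\nabla Q(x)-Uw'$ with $w'\in\partial h(y)$. Lemma 4.2 gives

$$\langle g,x-x^*\rangle\ge-\tfrac1{20}\|x-x^*\|,\qquad\|g\|\ge\min\{\tfrac{19}{20},\|x-x^*\|\}. \tag{11}$$

For the second inequality, use the component of $g$ in the range of $U$ if $y\neq0$. If $y=0$, use the orthogonal component, which equals $x-x^*$.

This proves (9) where $\varrho$ is inactive, and (9) is clear where only $\varrho$ is active. Where both functions are active, $\|x\|\ge3\sqrt K$ because $H_U\ge0$. There, $w=\lambda\nabla\varrho(x)+(1-\lambda)g$ with $\lambda\in[0,1]$, and $2\le\|x-x^*\|\le2(\|x\|-\sqrt K)$. Set $\Lambda:=200\sqrt N\lambda$. By (11), the inner product with $x-x^*$ and the triangle inequality give, respectively,

$$\|w\|\ge\tfrac12\Lambda-\tfrac1{20}\qquad\text{and}\qquad\|w\|\ge\tfrac{19}{20}(1-\lambda)-\Lambda .$$

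The first bound is at least $1/5$ if $\Lambda\ge1/2$, and the second is otherwise. This proves (9).

Since $f_U$ is coercive, it has a minimizer, which by (9) is $x^*$. By convexity, $0\le f_U(x^*)=Q(x^*)\le\|\nabla Q(x^*)\|\|x^*\|\le\sqrt K$.

Finally, the sublevel set of $f_U(0)\le9K$ lies in $B(0,4\sqrt K)$. On it, $\|x-x^*\|\le5\sqrt K$ and $f_U(x)-f_U(x^*)\le9K$. This gives (10) when $\|w\|\ge1/5$. If $\|w\|<1/5$, then $\|x-x^*\|\le\|w\|$ by (9), and $f_U(x)-f_U(x^*)\le49\|w\|^2$ by (4). □

**Proposition 4.4** (Slow discovery of $U$). *Let $n\ge6401(KN)^5$. For every randomized algorithm, there is a matrix $U$ with orthonormal columns for which the following holds with probability at least $3/4$: each of the first $KN/4$ queries $x$ satisfies $f_U(x)-\min f_U>K$.*

*Proof.* Order the coordinates $(i,j)$ lexicographically. For $1\le t\le KN/4$, write $t=(i-1)N/2+j$ with $1\le j\le N/2$, and set $s_t:=(i,j)$. Then $i\le K/2$.

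Suppose that $|z_s|<\tau$ for all $s\ge s_t$, and let $y=a-z$. For those $s$ we have $0.85<\sqrt N\,y_s<1.025$. This has four consequences.

- Blocks $i,\dots,K$ have norm greater than $1/2$, so each contributes the constant $8$ to the first term of (8).
- The entries $s\ge s_t$ do not affect $d(y,Y)$.
- We have $e_r(y)<0$ for $r>i$.
- Consecutive entries of $a^i$ differ by more than $2\tau$, so $y^i_j>y^i_{j'}>0$ for $j'>j$.

Hence, on this open set of vectors $z$, neither $h(a-z)$ nor $d(z,Z)$ depends on the entries after $s_t$. Moreover, $h(a-z)\ge4K$.

Let $u_s$ be the columns of $U$, and let $U_t$ be $U$ with the columns after $s_t$ replaced by zero. Call $x$ *$t$-blind* if $\|x\|>4\sqrt K$, or if $|\langle u_s,x\rangle|<\tau$ for all $s\ge s_t$. We have shown that $f_U=f_{U_t}$ near any $t$-blind point $x$, and that $f_U(x)\ge4K>\min f_U+K$.

Draw $U$ uniformly at random, and fix the internal randomness of the algorithm. Consider the fictitious run in which the $t$-th query $\tilde x_t$ is answered using $f_{U_t}$. Then $\tilde x_t$ depends only on the columns before $s_t$. Given these columns, each $u_s$ with $s\ge s_t$ is uniform on the unit sphere of a subspace of dimension at least $n-KN$. By Chebyshev's inequality,

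$$\mathbb P\big(\|\tilde x_t\|\le4\sqrt K,\ |\langle u_s,\tilde x_t\rangle|\ge\tau\big)\le\frac{16K}{\tau^2(n-KN)} .$$

The sum over $t$ and $s$ is at most $1600K^3N^5/(n-KN)\le1/4$. So, with probability at least $3/4$, every $\tilde x_t$ is $t$-blind. In that event, the true and fictitious runs coincide, by induction on $t$. Fubini's theorem now provides the required $U$. □

### 4.3 Optimality of the bundle method

**Theorem 4.5** (Dimension-free oracle complexity). *Fix $\rho,G,\ell>0$ and one of the conditions (5a), (5b). Consider the $\rho$-weakly convex, $G$-Lipschitz functions that satisfy it on the initial sublevel set. There are constants $c,C>0$, depending only on the exponent and on $m$, such that the following holds whenever $K_\varepsilon\ge C$ and $0<\varepsilon\le G^2/(400\rho)$. Let*

$$T:=\frac{G^2K_\varepsilon^2}{\rho\,\varepsilon}.$$

*(i) In every dimension, the method of § 4.1 reaches a center with $f(x)-f^*\le\varepsilon$ after at most $CT$ oracle calls.*

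*(ii) Let $n\ge CT^5$ and $x_0=0$. For every randomized algorithm, the class contains a function with a single critical point for which, with probability at least $3/4$, none of the first $cT$ queries satisfies $f(x)-f^*\le\varepsilon$.*

*Proof.* (i) Let $v_k$ be the error at the $k$-th center. While $v_k>\varepsilon$, Lemmas 3.2 and 4.1 show that $v_{k+1}\le(1-mc_p/K_\varepsilon)v_k$, and that this center costs at most $CG^2K_\varepsilon/(\rho v_k)$ calls. Summing a geometric series backwards from the last such center gives $\sum_k1/v_k\le K_\varepsilon/(mc_p\varepsilon)$. The claim follows.

(ii) Let $K$ be the largest even integer not exceeding $2500^{-1-1/p}K_\varepsilon$. Let $N$ be the largest even integer not exceeding $G^2K/(400\rho\varepsilon)$. For large $C$, the hypotheses give $2\le K\le N$ and $cT\le KN/4\le T$. Define

$$f(x):=\frac\varepsilon K\,f_U(x/\lambda),\qquad\lambda^2:=\frac{100\,\varepsilon}{\rho K}.$$

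A subgradient $w$ of $f$ corresponds to a subgradient $w'$ of $f_U$ with $\|w'\|^2=100K\|w\|^2/(\rho\varepsilon)$. By Proposition 4.3, $f$ is $\rho$-weakly convex and $G$-Lipschitz. By (10), for either meaning of $E$,

$$E(x)\le2500\,\varepsilon\min\Big\{1,\frac{2500K\|w\|^2}{\rho\varepsilon}\Big\}\le2500\,\varepsilon\Big(\frac{2500K\|w\|^2}{\rho\varepsilon}\Big)^p\le\varepsilon\Big(\frac{K_\varepsilon\|w\|^2}{\rho\varepsilon}\Big)^p$$

on the initial sublevel set. This is (6). An error larger than $K$ for $f_U$ is an error larger than $\varepsilon$ for $f$, so Proposition 4.4 concludes the proof. □

In the range covered by the theorem, the optimal orders are as follows.

| Assumption | Oracle complexity |
|---|---|
| $d(x,S)\le\ell\lVert w\rVert$ | $G^2\rho^3\ell^4/\varepsilon$ |
| $d(x,S)\le\ell\lVert w\rVert^q$ | $G^2\rho^{1+2/q}\,\ell^{4/q}\,\varepsilon^{1-2/q}$ |
| $2\mu(f(x)-f^*)\le\lVert w\rVert^2$ | $G^2\rho/(\mu^2\varepsilon)$ |
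| $(f(x)-f^*)^\theta\le\ell\lVert w\rVert$ | $G^2\rho\,\ell^4\,\varepsilon^{1-4\theta}$ |

## 5 Descent sequences in a fixed dimension

By (2), a point with a small proximal gap is far from every point with a much lower function value. Slow descent therefore needs room, which leads to a packing problem. Call $z_1,\dots,z_M\in\mathbb R^n$ *expanding* if

$$\|z_i-z_j\|^2\ge|i-j|\quad\text{for all }i,j.$$

Every subsequence of an expanding sequence is expanding.

**Lemma 5.1** (Packing of expanding sequences). *An expanding sequence in $\mathbb R^n$ of diameter at most $t$, with $t\ge1$, has at most $C\Phi_n(t)$ terms. The constant $C$ is absolute.*

*Proof.* In any dimension, $M-1\le\|z_M-z_1\|^2\le t^2$. If $n=1$, then $M-1\le t$, since the points are $1$-separated.

Let $n=2$, and let $D$ be one plus the diameter of the sequence. We prove by induction on $M$ that

$$D\ge c_0\sqrt M\,(2+\ln M),\qquad c_0:=1/384. \tag{12}$$

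This suffices. Indeed, if $M\ge t$, then $2+\ln M\ge\ln(e+t)$, and (12) gives the bound. If $M<t$, use $t\le C\Phi_2(t)$.

The case $M=1$ is clear, so let $M\ge2$. Take a square of side $D$ containing all the discs $B(z_i,1/2)$, and divide it into the Voronoi cells of the points. Each cell is a convex polygon containing its disc.

For a side $e$ shared by the cells of $z_i$ and $z_j$, let $|e|$ be its length and $d_e:=\|z_i-z_j\|$. The two triangles with base $e$ and apices $z_i$, $z_j$ have total area $|e|d_e/2$. All these triangles lie in the square and have disjoint interiors, so

$$\sum_e|e|\,d_e\le2D^2 . \tag{13}$$

Fix an integer $1\le r<M$. Cut the integers into intervals of length $r$, with a uniformly random offset. Call $e$ *cut* if its two indices lie in different intervals. This has probability at most $\min\{1,d_e^2/r\}$, because the sequence is expanding.

Glue the cells along all uncut sides. Each resulting piece is connected and consists of $r'\le r$ cells. By the induction hypothesis, and since $(2+\ln r)/\sqrt r$ is nonincreasing for $r\ge1$, its diameter is at least

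$$c_0\sqrt{r'}\,(2+\ln r')\ge c_0\,r'\,\frac{2+\ln r}{\sqrt r}.$$

The perimeter of a piece is at least twice its diameter, as one sees by projecting onto a line through two diametral points. The perimeters add up to at most $4D+2\sum_{e\text{ cut}}|e|$. Summing over the pieces and taking expectations, we obtain

$$2D\sqrt r+\sum_e|e|\min\Big\{\sqrt r,\frac{d_e^2}{\sqrt r}\Big\}\ge c_0M(2+\ln r). \tag{14}$$

Now add (14) over $r=4^j$, for $0\le j<J:=\lceil\log_4M\rceil$. On the left, use

$$\sum_{j<J}2^j\le2\sqrt M\le2D,\qquad\sum_{j\ge0}\min\{2^j,2^{-j}d_e^2\}\le4d_e,$$

together with (13). This gives $12D^2\ge c_0MJ^2/2$. Since $2+\ln M\le4J$, we conclude that $D^2\ge c_0M(2+\ln M)^2/384$, which is (12). □

For a descent sequence, write $\Delta_k:=f(x_k)-f(x_{k+1})$. By (3), we can choose $z_k\in\{x_k,x_{k+1}\}$ with

$$\Gamma(z_k)\le b\Delta_k,\qquad\rho\|z_k-x_k\|^2\le b\Delta_k . \tag{15}$$

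In the rest of this section, constants depend only on $b$.

**Lemma 5.2** (Steps of a given size). *Let $\Delta>0$ and $t\ge1$. Given a ball of radius $t\sqrt{\Delta/\rho}$, there are at most $C\Phi_n(t)$ indices $k$ such that $x_k$ lies in the ball and $\Delta<\Delta_k\le4\Delta$.*

*Proof.* Let $k<l$ be two such indices, with $j$ others strictly between them. Then $f(z_k)-f(z_l)\ge f(x_{k+1})-f(x_l)\ge j\Delta$. By (2) and (15),

$$\rho\|z_k-z_l\|^2\ge f(z_k)-f(z_l)-\Gamma(z_k)\ge(j-4b)\Delta .$$

Keep every $(\lceil4b\rceil+2)$-th index. The corresponding points $z_k\sqrt{\rho/\Delta}$ form an expanding sequence, of diameter at most $2t+4\sqrt b$. Apply Lemma 5.1. □

**Theorem 5.3** (Linear rate in dimension $n$). *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and $\rho$-weakly convex. Let $\{x_k\}$ satisfy (3) and converge to a critical point $x^*$ at which Definition 3.3 holds, with $\kappa=\rho\ell\ge1$. Then, for some $c>0$ depending only on $b$,*

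$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\exp\big(-c/\Phi_n(\kappa)\big).$$

*Proof.* The errors $v_k:=f(x_k)-f(x^*)$ are nonincreasing, and nonnegative by lower semicontinuity. So $\Delta_k\to0$. By (15) and Lemma 2.1, the error bound applies at $\hat z_k$, with the subgradient $2\rho(z_k-\hat z_k)$, for all $k$ from some $k_0$ on. For those $k$,

$$\|x_k-x^*\|+\|z_k-x^*\|\le C\kappa\sqrt{\Delta_k/\rho}. \tag{16}$$

Taking $y=x^*$ in the definition of $\Gamma(z_k)$, we then obtain

$$\Delta_k\le v_k\le\Delta_k+\Gamma(z_k)+\rho\|z_k-x^*\|^2\le C\kappa^2\Delta_k .$$

By (16) and Lemma 5.2, any interval $(\Delta,4\Delta]$ contains $\Delta_k$ for at most $M:=C\Phi_n(\kappa)$ indices $k\ge k_0$. If $v_k>0$, all of $\Delta_{k_0},\dots,\Delta_k$ lie between $v_k/(C\kappa^2)$ and $v_{k_0}$. Therefore

$$k-k_0\le M\Big(2+\log_4\frac{C\kappa^2v_{k_0}}{v_k}\Big).$$

Thus $v_k\le C\kappa^2v_{k_0}4^{-(k-k_0)/M}$, and the assertion follows from (16). □

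The gain in the plane does require an isolated critical point. In polar coordinates, take $f=r^2\cos^2(N\vartheta)/N^2$ for an integer $N\ge1$. Its gradient is $5$-Lipschitz, and its critical set $S$ is its zero set. Since $\|\nabla f\|\ge2r|\cos N\vartheta|/N^2$ and $d(x,S)\le\pi r|\cos N\vartheta|/(2N)$, the error bound holds with $\ell=N$. On the ray $\vartheta=0$, gradient steps of length parameter $1/5$ contract only by the factor $1-2/(5N^2)$.

## 6 Sharpness of the rates for the gradient method

Let $n\in\{2,3\}$, $\mathcal Q:=[0,1]^n$ and $\mathbf 1:=(1,\dots,1)$. In § 6.1, subscripts on $x$ and $z$ denote coordinates, and $\mathbf e$ is the first coordinate vector. An oriented piecewise smooth path is *$\alpha$-ascending* for a function $P$ if the derivative of $P$ along it, with respect to arc length, is at least $\alpha\|\nabla P\|$.

We first build a function with no critical point and a very slow ascending path. We then perturb it so that the gradient method follows this path backwards.

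### 6.1 Folding a linear function

The basic operation replaces a linear function on a cube by linear functions on three slabs, as in one step of the Peano curve.

**Lemma 6.1** (One fold). *Let $0<\delta\le1/50$. There are a $C^1$ function $g$ on $\mathbb R^n$ and affine maps $A_1,A_2,A_3$, taking $\mathcal Q$ onto disjoint boxes inside $\mathcal Q$, with the following properties. The constants are absolute.*

*(i) The function $g(x)-x_1$ is supported in the interior of $\mathcal Q$, the gradient of $g$ is $C\delta^{-2}$-Lipschitz, and $\|\nabla g\|\ge c\delta^2$.*

*(ii) Up to signs of the coordinates, the linear part of each $A_k$ is*

$$z\mapsto\big(\tfrac13(1-6\delta)z_n,\ (1-22\delta)z_1,\dots,(1-22\delta)z_{n-1}\big),$$

*and $g(A_kz)=\mathrm{const}+\frac13(1-22\delta)z_1$ for $z\in\mathcal Q$.*

*(iii) There are $c$-ascending paths for $g$ from $0$ to $A_10$, from $A_1\mathbf 1$ to $A_20$, from $A_2\mathbf 1$ to $A_30$, and from $A_3\mathbf 1$ to $\mathbf 1$. They lie in $\mathcal Q$ and avoid the interiors of the boxes.*

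*Proof.* Let $\psi(u):=3u^2-2u^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Put $t_k:=\delta+k(1-3\delta)/3$ for $k=0,\dots,3$, and

$$L_0=L_4:=x_1,\qquad L_1:=\frac{x_2}3,\qquad L_2:=\frac{2-x_2}3,\qquad L_3:=\frac{2+x_2}3 .$$

Define

$$V:=L_0+\sum_{k=0}^3\psi\Big(\frac{x_1-t_k}\delta\Big)(L_{k+1}-L_k),\qquad\chi:=\prod_{i=2}^n\psi\Big(\frac{x_i}\delta-9\Big)\,\psi\Big(\frac{1-x_i}\delta-9\Big),$$

and $g:=x_1+\chi\,(V-x_1)$. On $\mathcal Q$ we have $|V-x_1|\le1$. The functions $V$ and $\chi$ have first derivatives $O(\delta^{-1})$ there, and second derivatives $O(\delta^{-2})$ almost everywhere. This gives the first two claims of (i).

Call the strip $x_1=t_k+\delta u$, $u\in[0,1]$, the $k$-th gap. In it,

$$\nabla V=(1-\psi(u))\nabla L_k+\psi(u)\nabla L_{k+1}+\psi'(u)\,\frac{L_{k+1}-L_k}\delta\,\mathbf e . \tag{17}$$

On the support of $\chi$ we have $9\delta\le x_2\le1-9\delta$, and so $L_{k+1}-L_k\ge\delta$ in the $k$-th gap. The pair $(\partial_1V,|\partial_2V|)$ is thus bounded below by

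- $(1-\psi,\ \psi/3)$ in gap $0$,
- $(\psi',\ |1-2\psi|/3)$ in gaps $1$ and $2$,
- $(\psi,\ (1-\psi)/3)$ in gap $3$.

Outside the gaps, $V$ is one of the $L_k$. Hence $\partial_1V\ge0$ and $\|\nabla V\|\ge c$ on the support of $\chi$.

It follows that $\partial_1g\ge1-\chi$. Since $1-\chi$ is nonnegative and has a $C\delta^{-2}$-Lipschitz gradient, we have $\|\nabla\chi\|\le C\delta^{-1}\sqrt{1-\chi}$. Therefore

$$\|\nabla g-\chi\nabla V\|\le1-\chi+C\delta^{-1}\sqrt{1-\chi}.$$

For a small absolute constant $c'$, this gives $\|\nabla g\|\ge c/2$ wherever $1-\chi\le c'\delta^2$. Elsewhere, $\partial_1g\ge c'\delta^2$. This proves (i).

The boxes are $[t_{k-1}+\delta,t_k]\times[11\delta,1-11\delta]^{n-1}$, for $k=1,2,3$, and $g=L_k$ on the $k$-th box. For $A_1$ and $A_3$, take all signs positive. For $A_2$, reverse the signs of the coordinates $x_2,\dots,x_n$. Then (ii) holds.

For (iii), cross the gaps $k=0,1,2,3$ along $x_1=t_k+\delta u$, with $x_2$ equal, respectively, to

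$$10\delta+\delta u,\qquad1-11\delta+\delta u(1-u),\qquad11\delta-\delta u(1-u),\qquad1-11\delta+\delta u .$$

If $n=3$, keep $x_3=11\delta$ for even $k$ and $x_3=1-11\delta$ for odd $k$. On these arcs, $\chi=1$, $\nabla\chi=0$ and $L_{k+1}-L_k\le8\delta$. So $\|\nabla g\|\le C$ by (17).

Also by (17), $dg/du\ge\delta/3$ for $k=0,3$, while for $k=1,2$,

$$\frac{dg}{du}\ge\delta\Big(\psi'(u)+\tfrac13(1-2\psi(u))(1-2u)\Big)\ge c\delta .$$

The speed is at most $2\delta$, so the arcs are $c$-ascending. Join $0$ to the first arc, and the last arc to $\mathbf 1$, by segments. On these segments $\nabla g=\mathbf e$, and they are $c$-ascending too. □

**Proposition 6.2** (Repeated folding). *For an integer $J\ge1$, set $\mu:=3^{-J(1-1/n)}$. Set $H:=J^2$ if $n=2$, and $H:=1$ if $n=3$. There is a $C^1$ function $P$, equal to $x_1$ outside $\mathcal Q$, such that $\nabla P$ is $CH$-Lipschitz and $\|\nabla P\|\ge c\mu$. It has a $c$-ascending path in $\mathcal Q$ from $0$ to $\mathbf 1$, along which*

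$$\int\frac{ds}{\|\nabla P\|}\ge\frac c{\mu^2}. \tag{18}$$

*The constants are absolute.*

*Proof.* For $0\le j<J$, let

$$100\,\delta_j:=3^{-(J-j)/4}+\begin{cases}1/J,&n=2,\\ 3^{-j/6},&n=3.\end{cases}$$

Then $\delta_j\le1/50$ and $\sum_j\delta_j\le C$.

Start with the function $x_1$, and with $\mathcal Q$ as the only box of level $0$. Inductively, each of the $3^j$ boxes of level $j$ is the image of $\mathcal Q$ under an affine map $A$. The current function takes the value $\mathrm{const}+m_jz_1$ at $Az$, where $m_j=\prod_{i<j}\frac13(1-22\delta_i)$. Replace this value by $\mathrm{const}+m_jg(z)$, using Lemma 6.1 with $\delta=\delta_j$. The maps $A\circ A_k$ define the boxes of level $j+1$. Let $P$ be the function obtained at level $J$. It is $C^1$, since each modification is supported in the interior of its box.

As $\sum_j\delta_j\le C$, we have $m_j\asymp3^{-j}$. By Lemma 6.1(ii), the coordinates are permuted cyclically, and each receives the factor $1/3$ once in every $n$ levels. So all singular values of a map $A$ of level $j$ are $\asymp3^{-j/n}$. On a box of level $j<J$, outside the interiors of its three sub-boxes, it follows that

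$$\|\nabla P\|\ge c\,3^{-j(1-1/n)}\delta_j^2\ge c\mu,\qquad\|\nabla^2P\|\le C\,3^{-j(1-2/n)}\delta_j^{-2}\le CH,$$

the second bound holding almost everywhere. On the boxes of level $J$, the function $P$ is affine, with $\|\nabla P\|\asymp\mu$.

Concatenate the images of the paths in Lemma 6.1(iii), at all levels, with the diagonals from $A0$ to $A\mathbf 1$ of the boxes of level $J$. The maps $A$ have bounded condition numbers, so the resulting path is $c$-ascending. Along the diagonals, $P$ increases by $3^Jm_J\ge c$ in total, and $ds/\|\nabla P\|\ge dP/\|\nabla P\|^2$. This proves (18). □

### 6.2 Steering the gradient method

**Lemma 6.3** (Following a descending curve). *For each $\alpha\in(0,1)$ there is $\Lambda\ge1$ with the following property. Let $F$ have a $1$-Lipschitz gradient. Let $\gamma:[0,\infty)\to\mathbb R^n$ be locally Lipschitz, with $\sigma(\tau):=\|\nabla F(\gamma(\tau))\|>0$ and*

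$$\|\gamma'\|=\sigma,\qquad(F\circ\gamma)'\le-\alpha\sigma^2\qquad\text{almost everywhere.}$$

*Then there is a function $f$ with $\Lambda$-Lipschitz gradient such that:*

*(i) $\|\nabla f\|\ge\|\nabla F\|/\Lambda$ everywhere, and $f=F$ outside the union of the balls $B(\gamma(\tau),\sigma(\tau)/2)$;*

*(ii) if $x_0=\gamma(0)$ and $x_{k+1}=x_k-\nabla f(x_k)/\Lambda$, then each $x_k$ lies in $B(\gamma(\tau),\sigma(\tau)/2)$ for some $\tau\le k$.*

*Proof.* All constants in this proof depend only on $\alpha$.

*A model perturbation.* Fix a smooth $\vartheta:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Fix a smooth cutoff $\beta$, supported in $B(0,1)$ and equal to $1$ near $0$.

Consider a unit vector $\nu$, and a vector $u$ with $\|u\|\le2$ and $D:=\langle\nu,u\rangle\ge\alpha/2$. Write $z=\zeta\nu+z^\perp$ with $z^\perp\perp\nu$, and set $\pi(\zeta):=\vartheta(\zeta/D)\,u^\perp$. For $r\in(0,1]$, let

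$$W(z):=-\beta\Big(\frac{z^\perp-\pi(\zeta)}r\Big)\frac{\langle\pi'(\zeta),z^\perp-\pi(\zeta)\rangle}{1+\|\pi'(\zeta)\|^2},\qquad\Psi(z):=-\zeta+W(z).$$

Along the bounded vector field $\nu+\pi'(\zeta)$, the vector $z^\perp-\pi(\zeta)$ is constant. So the derivative of $\Psi$ along this field is $-1+O(r)$. Fix $r$ small enough that $\|\nabla\Psi\|\ge c$ everywhere. Then $W$ has bounded $C^2$ norm, and its support lies in $\{D/3\le\zeta\le2D/3,\ \|z\|\le3\}$.

On the curve $\zeta\mapsto\zeta\nu+\pi(\zeta)$, direct differentiation gives

$$-\nabla\Psi=\frac{\nu+\pi'}{1+\|\pi'\|^2}.$$

Hence the flow of $-\nabla\Psi$ takes $0$ to $u$ along this curve, inside $B(0,2)$, in a time between $\alpha/2$ and $C$.

*One stretch of iterates.* Let $\xi>0$ be small. Put $\Lambda:=\xi^{-2}$, $p_i:=\gamma(i\xi)$ and $\sigma_i:=\sigma(i\xi)$. Since $|\sigma'|\le\sigma$, we have $\sigma=(1+O(\xi))\sigma_i$ on $[i\xi,(i+1)\xi]$.

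Suppose that an iterate $q_i$ satisfies $\|q_i-p_i\|\le\alpha\xi\sigma_i/4$, as $q_0:=p_0$ does. Use the coordinates $z=(x-q_i)/(\xi\sigma_i)$, and set

$$\nu:=-\frac{\nabla F(p_i)}{\sigma_i},\qquad u:=\frac{p_{i+1}-q_i}{\xi\sigma_i}.$$

For $\|z\|\le3$,

$$\frac{\nabla F(x)}{\sigma_i}=-\nu+O(\xi),\qquad\frac{F(x)-F(q_i)}{\xi\sigma_i^2}=-\zeta+O(\xi). \tag{19}$$

The hypotheses on $\gamma$ give $\|u\|\le5/4+O(\xi)$ and $\langle\nu,u\rangle\ge3\alpha/4-O(\xi)$. So the model applies, and we define $W_i(x):=\xi\sigma_i^2W(z)$.

In the coordinates $z$, the gradient method for $F+W_i$ with stepsize $1/\Lambda$ reads

$$z^+=z-\xi\big(\nabla\Psi(z)+O(\xi)\big).$$

This is a perturbed Euler scheme for the model flow. By the discrete Gronwall inequality, the iterates starting at $z=0$ stay within $O(\xi)$ of the model curve. After at least one step, they reach a point within $O(\xi)$ of $u$. Call this iterate $q_{i+1}$. For small $\xi$, it satisfies $\|q_{i+1}-p_{i+1}\|\le\alpha\xi\sigma_{i+1}/4$, so the construction continues.

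*The perturbations do not interfere.* By (19), on the support of $W_i$,

$$F(q_{i+1})+\tfrac\alpha{10}\xi\sigma_i^2\le F\le F(q_i)-\tfrac\alpha{10}\xi\sigma_i^2 .$$

On the $i$-th stretch of iterates, the values of $F$ are within $O(\xi^2\sigma_i^2)$ of the interval $[F(q_{i+1}),F(q_i)]$. Recall that $\sigma_{i+1}/\sigma_i=1+O(\xi)$. For small $\xi$, the supports are therefore pairwise disjoint, and the $i$-th stretch meets no support other than that of $W_i$.

Let $f:=F+\sum_iW_i$. By disjointness, the partial sums have $(1+C/\xi)$-Lipschitz gradients, and their values and gradients are eventually constant at every point. So $\nabla f=\nabla F+\sum_i\nabla W_i$, and this gradient is $\Lambda$-Lipschitz for small $\xi$. The concatenated stretches are the gradient iterates of $f$.

On the support of $W_i$, we have $\|\nabla f\|\ge(c-O(\xi))\sigma_i\ge\|\nabla F\|/\Lambda$. This support and the $i$-th stretch lie in $B(p_i,4\xi\sigma_i)\subset B(p_i,\sigma_i/2)$. The indices $k$ in the $i$-th stretch satisfy $k\ge i\ge i\xi$. Both claims follow. □

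### 6.3 Matching lower bounds

**Theorem 6.4** (The rate in Theorem 5.3 is attained). *There is an absolute constant $C$ such that, for all $n\ge1$ and $\kappa\ge C$, some function $f:\mathbb R^n\to\mathbb R$ has the following properties.*

*(i) Its gradient is $1$-Lipschitz, its minimizer is $0$, and $\|x\|\le\kappa\|\nabla f(x)\|$ for all $x$.*

*(ii) For some $x_0$, the iterates $x_{k+1}=x_k-\nabla f(x_k)$ converge to $0$ and satisfy*

$$\tfrac14\exp\big(-Ck/\Phi_n(\kappa)\big)\le\|x_k\|\le3\quad\text{for all }k .$$

*Proof.* For $n=1$, take $f(x)=x^2/(2\kappa)$ and $x_0=1$. For $n>3$, add half the squared norm of the extra coordinates to the example for $n=3$, and start these coordinates at zero. So let $n\in\{2,3\}$, and take $P$, $H$ and $\mu$ from Proposition 6.2.

Fix a small absolute constant $r>0$. Let $\beta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $B(\mathbf e,2r)$, supported in $B(\mathbf e,3r)$, and with $\|\nabla\beta\|\le2/r$. Define

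$$W(x):=-\tfrac12\beta(x)\|x-\mathbf e\|^2+rP\Big(\frac{x-\mathbf e}r\Big)-\langle\mathbf e,x-\mathbf e\rangle,\qquad F_0(x):=\tfrac12\|x\|^2+\sum_{i\ge0}4^{-i}W(2^ix).$$

The terms of the series have disjoint supports, so $\nabla F_0$ is $C_1H$-Lipschitz for an absolute constant $C_1$. On the cube $2^{-i}(\mathbf e+r\mathcal Q)$,

$$F_0(x)=4^{-i}\Big(\tfrac12+rP\Big(\frac{2^ix-\mathbf e}r\Big)\Big).$$

Outside these cubes, $\|\nabla F_0(x)-x\|\le Cr\|x\|$, with $C$ independent of $r$. Hence $\|\nabla F_0(x)\|\ge c\mu\|x\|$ everywhere.

Traverse the first cube from $\mathbf e+r\mathbf 1$ to $\mathbf e$, along the reversed path of Proposition 6.2. Continue along the segment to $(\mathbf e+r\mathbf 1)/2$, and repeat at each scale. On the connecting segments, the directions of motion and of $-\nabla F_0$ are both within $O(r)$ of $-\mathbf e$. So the reverse of the whole curve is $\alpha$-ascending for $F_0$, with an absolute constant $\alpha$.

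Let $F:=F_0/(C_1H)$, and parametrize the curve $\gamma$ so that $\|\gamma'\|=\|\nabla F(\gamma)\|$. By (18), crossing each cube takes time at least $\Theta:=cH/\mu^2$. Therefore

$$2^{-1-\tau/\Theta}\le\|\gamma(\tau)\|\le2 .$$

Apply Lemma 6.3, and divide the resulting function by $\Lambda$. We obtain a coercive function $f$ with $1$-Lipschitz gradient, such that $\|x\|\le C_2(H/\mu)\|\nabla f(x)\|$ for an absolute constant $C_2$. Its minimizer must be $0$. The gradients tend to zero along the iterates, so the iterates converge to $0$. Since $\sigma(\tau)\le\|\gamma(\tau)\|$, Lemma 6.3(ii) gives $2^{-2-k/\Theta}\le\|x_k\|\le3$.

Finally, take the largest $J$ with $C_2H/\mu\le\kappa$. Then $H/\mu\asymp\kappa$ and $J\le C\ln\kappa$. Thus $\Theta\ge c\kappa^2/H\ge c\,\Phi_n(\kappa)$. □

Multiplying $f$ by $\rho$ gives the example for any modulus $\rho$. Our last result does not assume an error bound.

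**Corollary 6.5** (The gradient method in a ball). *There are absolute constants $c,C>0$ such that the following holds for all $n\ge1$ and $\rho,R,\eta>0$ with $t:=\rho R/\eta\ge C$. Consider the gradient method with stepsize $1/\rho$, applied to a function on $\mathbb R^n$ with $\rho$-Lipschitz gradient.*

*(i) If the iterates stay in a ball of radius $R$, then $\|\nabla f(x_k)\|\ge\eta$ for at most $C\Phi_n(t)$ indices $k$.*

*(ii) For some $f$ and $x_0$, the iterates stay in a ball of radius $R$, and $\|\nabla f(x_k)\|\ge\eta$ for all $k\le c\,\Phi_n(t)$.*

*Proof.* (i) We have

$$\frac{\|\nabla f(x_k)\|^2}{2\rho}\le\Delta_k\le\frac{3\|\nabla f(x_k)\|^2}{2\rho},\qquad\|\nabla f(x_k)\|\le2\rho R .$$

So the indices in question satisfy $\eta^2/(2\rho)\le\Delta_k\le6\rho R^2$. Apply Lemma 5.2 with $\Delta=4^{j-1}\eta^2/\rho$, for each $j\ge0$ with $\Delta<6\rho R^2$. The $j$-th class has at most

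$$C\Phi_n\big(\max\{1,2^{1-j}t\}\big)\le C\,2^{-j}\Phi_n(t)$$

elements, because $\Phi_n(s)/s\le C\Phi_n(s')/s'$ for $1\le s\le s'$. Summing over $j$ gives the claim.

(ii) Take $f$ from Theorem 6.4 with $\kappa=t/40$, and consider $x\mapsto\rho(R/3)^2f(3x/R)$. The iterates stay in $B(0,R)$. For $k\le\Phi_n(\kappa)/C$, the gradient at the $k$-th iterate has norm at least $\rho R/(12e\kappa)\ge\eta$. □
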